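# NONLINEAR PRE-CONDITIONING ALGORITHMS FOR THE SPLIT EQUALITY PROBLEM AND THE UMD CONSTANT

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how fast a consistent split equality problem $Au=Bv$, $u\in C$, $v\in Q$, can be solved by projecting onto $C$ and $Q$ separately, when a new pre-conditioner, linear or not, may be chosen for every projection. The sets $A(C)$ and $B(Q)$ are assumed closed. The residual and the initial distance $R$ to $A(C)\cap B(Q)$ are measured in the Banach space $Y$ where the equation is posed. For $Y=L^p$, $1<p<\infty$, we give an explicit coordinatewise pre-conditioner whose residual after $N$ projections is at most $(p^*-1)R/N$, where $p^*=\max\{p,p/(p-1)\}$. On $L^p[0,1]$, no deterministic method has a smaller asymptotic constant. More generally, on $Y=L^p([0,1];X)$ the optimal deterministic constant is exactly the UMD constant of $X$. The rate $O(1/N)$ is therefore attainable there if and only if $X$ is a UMD space. In contrast, deterministic methods with bounded, symmetric, positive-definite linear pre-conditioners admit no uniform bound unless $Y$ is isomorphic to a Hilbert space.

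2020 *Mathematics Subject Classification.* 47J25, 46B09, 60G46, 90C25, 90C60.

*Key words and phrases.* Split equality problem, pre-conditioning algorithms, UMD spaces, Burkholder functions, oracle complexity.

## 1. Introduction

The purpose of this paper is to determine what pre-conditioning can achieve for the split equality problem (SEP). Throughout, $X_1$, $X_2$ and $Y$ are nonzero real Banach spaces, and $\langle\cdot,\cdot\rangle$ is the pairing between a space and its dual. The sets $C\subset X_1$ and $Q\subset X_2$ are nonempty, closed and convex.

Given bounded linear operators $A:X_1\to Y$ and $B:X_2\to Y$, the problem, due to Moudafi [19], is to

$$\text{find } u\in C \text{ and } v\in Q \text{ such that } Au=Bv. \tag{1.1}$$

The choice $X_2=Y$, $B=I$ gives the split feasibility problem of Censor and Elfving [8].

In Hilbert spaces, Wang et al. [25] and Guo et al. [12] proposed to speed up projection methods by passing to an inner product $\langle G\cdot,\cdot\rangle$. With $U(u,v)=Au-Bv$ and $S=C\times Q$, the basic step in [12] is

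$$r\longmapsto P_S^G\big(r-\gamma G^{-1}U^*Ur\big). \tag{1.2}$$

Guo et al. prove weak convergence without knowledge of the operator norms, and they observe a speed-up numerically. This raises two questions: which pre-conditioner is the best one, and how fast is the resulting method? The two sets must be treated separately here, because one projection onto $S$ in the metric $U^*U+\delta I$, with $\delta$ small, all but solves (1.1).

When the residual is measured in a Hilbert norm, the averages of the Peaceman–Rachford method [16] have residual $O(1/N)$ after $N$ projections; see [9]. In any other norm, this bound is multiplied by the distortion between that norm and the Hilbert norm used. For $\ell_p^d$ the distortion is at least $d^{|1/2-1/p|}$.

Dimension-free bounds can be obtained with Bregman projections [3, 23]. The best bound in $L^p$ that we know from earlier work is

$$O\big(N^{-1+|1/2-1/p|}\big). \tag{1.3}$$

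It follows by applying the accelerated methods of [2, 20] to a power of a distance function. For general smooth objectives those methods are essentially optimal [13]. Faster methods exist for certain bilinear games in non-Euclidean norms [15, 24], but they work with explicitly known domains and count matrix-vector products.

Motivated by these works, we replace the quadratic form $\langle Gx,x\rangle$ by a function from martingale theory. Let $R$ be the initial distance to $A(C)\cap B(Q)$, assume that both images are closed, and let $1<p<\infty$. We prove the following.

* In $Y=L^p$, an explicit pre-conditioner gives residual at most $(p^*-1)R/N$ (Theorem 3.6). This improves the exponent in (1.3) for every $p\ne2$.
* In every UMD space, the rate $O(R/N)$ is attained by minimizing convex functions alternately over $C$ and $Q$ (Theorem 3.7).
* For $Y=L^p([0,1];X)$, with $X$ arbitrary, we determine the optimal deterministic rate on compact sets up to absolute factors. Its asymptotic constant is exactly the UMD constant of $X$ (Theorem 3.9).
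* If $Y$ is not isomorphic to a Hilbert space, then deterministic methods with bounded, symmetric, positive-definite linear pre-conditioners have no uniform bound, even if the pre-conditioners are chosen adaptively (Theorem 3.10).

We count projections and not arithmetic operations. As in the alternating direction method of multipliers, a projection onto $C$ involves $A$ and one onto $Q$ involves $B$. Neither $R$ nor any operator norm is needed.

The special functions that we use are Burkholder's [5–7]. Foster, Rakhlin and Sridharan [11] used them earlier to design online learning algorithms, and related an adaptive regret bound to the UMD property. Our lower bound uses a resisting oracle [21] and the splitting of a chain into odd and even parts [1, 26]. The new ingredients are a reflection scheme controlled by Burkholder's functions and a chain built from an extremal martingale.

Sect. 2 contains the definitions and the known results that we need. Sect. 3 presents two algorithms, their convergence rates and the lower bounds. Applications are given in Sect. 4, and Sect. 5 concludes.

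## 2. Preliminaries

We assume that (1.1) has a solution and that a starting point $v_0\in Q$ is given. Put

$$K_1=A(C)-Bv_0,\qquad K_2=B(Q)-Bv_0,\qquad R=\inf\{\|a\|:a\in K_1\cap K_2\}.$$

We always assume that $K_1$ and $K_2$ are closed. This holds, for example, if $C$ and $Q$ are weakly compact.

**Definition 2.1.**

(i) A *kernel* is a set-valued map $M:Y\rightrightarrows Y^*$ such that, for every nonempty compact convex $K\subset Y$, there is a pair $(x,\eta)$ with

$$x\in K,\qquad \eta\in M(x),\qquad \langle\eta,a-x\rangle\ge0\quad\text{for all }a\in K. \tag{2.1}$$

(ii) A *pre-conditioned projection* onto $C$ with kernel $M$ returns a solution $(x,\eta)$ of (2.1) for $K=K_1$, together with $u\in C$ such that $x=Au-Bv_0$. A projection onto $Q$ is defined in the same way, with $K=K_2$ and $x=Bv-Bv_0$.

(iii) An *$N$-step method* is a deterministic procedure that knows $A$, $B$ and $v_0$, makes at most $N$ such projections, and outputs a pair $(u,v)\in C\times Q$. It may choose each set and each kernel from the earlier answers. It has no other access to $C$ and $Q$.

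(iv) $\mathcal E_N(Y)$ is the infimum of the numbers $c$ for which some $N$-step method guarantees $\|Au-Bv\|\le cR$. The guarantee must hold for all consistent problems posed in $Y$ with compact $K_1,K_2$, whichever valid answers are returned.

Condition (2.1) is of the type used for warped resolvents [4]. The kernel $G(x-z)$ gives the $G$-projection of $z$. The kernel $\partial\varphi$, for a continuous convex $\varphi$, gives the minimization of $\varphi$ over the set. This includes metric projections, Bregman projections and linear minimization.

Our lower bounds use $X_1=X_2=Y$ and $A=B=I$. They therefore also cover pre-conditioners acting on $X_1$ and $X_2$, such as (1.2) with a block-diagonal $G$.

Fix $1<p<\infty$. All martingales below are defined on finite probability spaces and start from a constant. We write $d_k=f_k-f_{k-1}$ and $\|f\|_p=(\mathbb E\|f\|^p)^{1/p}$.

**Definition 2.2.** Let $\beta_m(Y)$ be the least constant such that

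$$\Big\|\sum_{k=1}^m\epsilon_kd_k\Big\|_p\le\beta_m(Y)\Big\|\sum_{k=1}^md_k\Big\|_p$$

for all $Y$-valued martingales and all signs $\epsilon_k=\pm1$. The number $\beta(Y)=\sup_m\beta_m(Y)$ is the *UMD constant* of $Y$ for the exponent $p$. The space $Y$ is a *UMD space* if $\beta(Y)<\infty$.

Conditional expectations are contractions, so $1\le\beta_m\le\beta_{m+1}\le\beta_m+2$. Fubini's theorem gives $\beta_m(L^p([0,1];X))=\beta_m(X)$.

Put $\kappa=p^*-1$ and $\alpha=p(1-1/p^*)^{p-1}$. For real $a,b$, define

$$H(a,b)=|b|^p-\kappa^p|a|^p,\qquad \widetilde H(a,b)=\alpha\,(|b|-\kappa|a|)(|a|+|b|)^{p-1}.$$

**Lemma 2.3** ([6, 7], [14, Chapter 4]). *The UMD property does not depend on $p$, and UMD spaces are reflexive. Moreover, $\beta(\mathbb R)=p^*-1$, and $H\le\widetilde H$ on $\mathbb R^2$.*

The next lemma is a standard form of Fan's intersection theorem.

**Lemma 2.4** ([10]). *Let $K$ be a nonempty closed convex set in a Hausdorff topological vector space. Let $F:K\times K\to\mathbb R$ be lower semicontinuous in its first variable, concave in its second, and zero on the diagonal. Suppose that $\{x\in K:F(x,a_0)\le0\}$ is compact for some $a_0\in K$. Then some $x\in K$ satisfies $F(x,a)\le0$ for all $a\in K$.*

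**Lemma 2.5** (Lyapunov [17]). *Given finitely many finite atomless signed measures on $E$ and a finite probability vector $(\pi_i)$, there is a measurable partition $(E_i)$ of $E$ such that $\nu(E_i)=\pi_i\nu(E)$ for every $i$ and every one of these measures $\nu$.*

We also need a known decoupling inequality. We include its short proof to fix the constant.

**Lemma 2.6** (cf. [14, 18]). *Let $(d_k)$ and $(d_k')$ be $Y$-valued martingale differences for a filtration $(\mathcal F_k)_{k\le m}$. Suppose that $d_k$ and $d_k'$ have the same conditional law given $\mathcal F_{k-1}$. Then, for all signs $\epsilon_k$,*

$$\Big\|\sum\epsilon_kd_k'\Big\|_p\le\beta(Y)^2\Big\|\sum d_k\Big\|_p.$$

*Proof.* Given $\mathcal F_m$, draw $e_1,\dots,e_m$ independently from these conditional laws. Given $\mathcal F_{k-1}$ and $e_1,\dots,e_{k-1}$, the variables $d_k$ and $e_k$ are independent, centered and identically distributed. Hence

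$$\tfrac12(d_1+e_1),\ \tfrac12(d_1-e_1),\ \tfrac12(d_2+e_2),\ \tfrac12(d_2-e_2),\dots$$

is a martingale difference sequence. A change of signs gives $\|\sum e_k\|_p\le\beta(Y)\|\sum d_k\|_p$. The same argument for $d_k'$ and $e_k$ gives $\|\sum\epsilon_kd_k'\|_p\le\beta(Y)\|\sum e_k\|_p$. □

Two facts from convex analysis will be used without comment.

* A function of two variables that is bounded on bounded sets, and convex or concave in each variable, is continuous.
* A point $x$ maximizes a continuous concave function over a convex set $K$ if and only if some supergradient $\xi$ at $x$ satisfies $\langle\xi,a-x\rangle\le0$ for all $a\in K$.

## 3. Main results and convergence analysis

We first describe the objects that take the place of the operator $G$. Continuous functions $V_0,\dots,V_N:Y\times Y\to\mathbb R$, concave in the first variable, are called *$\tau$-admissible* if for all $a,z\in Y$:

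(P1) $V_n(a,z)\ge\|z-a\|^p-\tau^p\|a\|^p$;

(P2) $V_n(a,2a-z)\le V_{n-1}(a,z)$ for $n\ge1$;

(P3) $V_0(a,0)\le0$.

A *stationary $\tau$-potential* is a function $V$, convex in the second variable, for which the constant sequence $V_n=V$ is $\tau$-admissible. Applying (P2) twice shows that in this case

$$V(a,2a-z)=V(a,z). \tag{3.1}$$

We write $\partial_1V_n$ for the superdifferential in the first variable. The next construction follows Burkholder's method.

**Proposition 3.1.** *If $\tau>\beta_{N+1}(Y)$, then $\tau$-admissible functions $V_0,\dots,V_N$ exist. If $\tau>\beta(Y)$, then a stationary $\tau$-potential exists.*

*Proof.* For a martingale with $f_0=a$, put $\zeta_0=z$ and $\zeta_j=2f_j-\zeta_{j-1}$. For $k\ge1$ define

$$W_k(a,z)=\sup\ \mathbb E\big[\|\zeta_k-f_k\|^p-\tau^p\|f_k\|^p\big],$$

where the supremum is over all such martingales with $k$ steps. Since $\zeta_j-f_j=d_j-(\zeta_{j-1}-f_{j-1})$, we have

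$$\zeta_k-f_k=(-1)^k(z-a)+\sum_{j=1}^k(-1)^{k-j}d_j.$$

Thus $W_k$ is convex in $z$. If $\beta_k(Y)\le\tau_0<\tau$, then also

$$W_k(a,z)\le\sup_{s\ge0}\Big[\big(\|z-a\|+\tau_0\|a\|+\tau_0s\big)^p-\tau^ps^p\Big]\le c\,(\|a\|+\|z\|)^p, \tag{3.2}$$

where $c$ depends only on $p,\tau_0,\tau$. The constant martingale gives the lower bound (P1).

The variable $\zeta_1=2f_1-z$ does not involve $f_0$. So two martingales with different starting points can be mixed by a coin tossed at the first step, and the payoff of the mixture is the corresponding average. This shows that $W_k$ is concave in $a$. It follows that $W_k$ is continuous.

The function $W_k(\cdot,0)$ is even and concave, and it vanishes at $0$ by (3.2) and (P1). Hence it is nonpositive. A first step with $f_1=a$ gives $W_k(a,2a-z)\le W_{k+1}(a,z)$. Therefore $V_n=W_{N+1-n}$ proves the first assertion.

A last step with $f_{k+1}=f_k$ does not change the payoff, so $W_k\le W_{k+1}$. If $\tau>\beta(Y)$, then (3.2) holds uniformly in $k$. The limit $V=\lim_kW_k$ is then finite and inherits all the required properties. □

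**Algorithm 1.** Pre-conditioned reflections.

**Step 0.** Choose $\tau$-admissible functions $V_n$. Set $x_0=z_0=0$ and $\xi_0=0$. For $n=1,\dots,N$, perform Steps 1 and 2.

**Step 1.** Project onto $C$ if $n$ is odd, and onto $Q$ if $n$ is even, with the kernel

$$M_n(x)=\xi_{n-1}-\partial_1V_n(x,2x-z_{n-1}).$$

Let $(x_n,\eta_n)$ be the answer. For odd $n$, let $u_n$ be the returned point of $C$ and put $v_n=v_{n-1}$. For even $n$, let $v_n$ be the returned point of $Q$ and put $u_n=u_{n-1}$.

**Step 2.** Set $z_n=2x_n-z_{n-1}$ and $\xi_n=\xi_{n-1}-\eta_n$.

**Step 3.** Output $\bar u_N=\frac1N\sum_{n=1}^Nu_n$ and $\bar v_N=\frac1N\sum_{n=1}^Nv_n$.

**Lemma 3.2.** *Each $M_n$ is a kernel, so Algorithm 1 is well defined when $K_1,K_2$ are compact. If $Y$ is reflexive and $V_n=V$ is a stationary potential, then $M_n$ is monotone and the algorithm is well defined for all closed $K_1,K_2$.*

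*Proof.* Write $z=z_{n-1}$ and $\Psi(x,a)=V_n(a,2x-z)$, and put

$$F(x,a)=\Psi(x,a)-\Psi(x,x)-\langle\xi_{n-1},a-x\rangle.$$

Suppose that $x\in K$ and $F(x,\cdot)\le0$ on $K$. Then $x$ maximizes the concave function $\Psi(x,\cdot)-\langle\xi_{n-1},\cdot\rangle$ over $K$, which gives (2.1) for $M_n$. For compact $K$, such an $x$ exists by Lemma 2.4.

In the stationary case, $\Psi(x,x)=V(x,z)$ by (3.1), and this function is concave. Hence $F(\cdot,a)$ is convex and continuous, so it is weakly lower semicontinuous. Since $V(\cdot,z)$ has an affine majorant, (P1) gives

$$F(x,a_0)\ge\|2x-z-a_0\|^p-c(1+\|x\|)$$

for fixed $a_0$. Thus Lemma 2.4 applies in the weak topology to every nonempty closed convex $K$.

For monotonicity, let $\xi\in\partial_1V(x,2x-z)$ and $\xi'\in\partial_1V(x',2x'-z)$, and put $w=(x+x')/2$. We use in turn convexity in the first argument of $\Psi$, the supergradient inequalities, and concavity on the diagonal:

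$$\begin{aligned}2\Psi(w,w)&\le\Psi(x,w)+\Psi(x',w)\\&\le\Psi(x,x)+\Psi(x',x')-\tfrac12\langle\xi-\xi',x-x'\rangle\\&\le2\Psi(w,w)-\tfrac12\langle\xi-\xi',x-x'\rangle.\end{aligned}$$

Hence $\langle\xi-\xi',x-x'\rangle\le0$, so $M_n$ is monotone. □

**Theorem 3.3.** *In either case of Lemma 3.2, Algorithm 1 satisfies*

$$\|z_n-a\|\le\tau\|a\|\qquad(a\in K_1\cap K_2,\ 0\le n\le N) \tag{3.3}$$

*and*

$$\|A\bar u_N-B\bar v_N\|\le\frac{\tau R}{N}. \tag{3.4}$$

*Proof.* Put $\ell_0=0$, and for $n\ge1$ define the affine function

$$\ell_n(a)=V_n(x_n,z_n)+\langle\xi_n,a-x_n\rangle.$$

By construction $\xi_n\in\partial_1V_n(x_n,z_n)$. Together with (P3), this gives $V_n(\cdot,z_n)\le\ell_n$ for all $n\ge0$.

Let $a\in K_1\cap K_2$. By (2.1), $\langle\xi_n,a-x_n\rangle\le\langle\xi_{n-1},a-x_n\rangle$. Using (P2), we obtain

$$\begin{aligned}\ell_n(a)&\le V_{n-1}(x_n,z_{n-1})+\langle\xi_{n-1},a-x_n\rangle\\&\le\ell_{n-1}(x_n)+\langle\xi_{n-1},a-x_n\rangle=\ell_{n-1}(a).\end{aligned} \tag{3.5}$$

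Therefore $V_n(a,z_n)\le\ell_n(a)\le0$, and (P1) gives (3.3).

Now put $b_0=0$ and $b_n=(z_n-z_{n-1})/2$. Step 2 gives $x_n-x_{n-1}=b_n+b_{n-1}$. Since $Au_n-Bv_n=(-1)^{n+1}(x_n-x_{n-1})$, summation yields

$$N(A\bar u_N-B\bar v_N)=(-1)^{N+1}\,\frac{z_N-z_{N-1}}2. \tag{3.6}$$

By (3.3), the right side has norm at most $\tau\|a\|$. Taking the infimum over $a$ proves (3.4). □

**Remark 3.4.** With a stationary potential the algorithm does not depend on $N$, and every weak cluster point of $(\bar u_N,\bar v_N)$ solves (1.1).

Linear pre-conditioning is a special case. Suppose that $\|x\|\le\|x\|_G\le\tau\|x\|$ for an inner product norm $\|x\|_G=\langle Gx,x\rangle^{1/2}$. Then $V(a,z)=\|z-a\|_G^2-\|a\|_G^2$ is a stationary $\tau$-potential for $p=2$. Its kernel is $M_n(x)=4G(x-z_{n-1})$, and Algorithm 1 is the Peaceman–Rachford method in the metric $G$.

The potentials of Proposition 3.1 are not explicit. For $Y=L^p(\mu)$ we can use instead the following function of Burkholder [6]:

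$$\Phi(a,b)=\begin{cases}\widetilde H(a,b),&(p-2)(|b|-\kappa|a|)\ge0,\\ H(a,b),&\text{otherwise.}\end{cases}$$

Put $\chi=\partial_a\Phi-\partial_b\Phi$ and $\psi(x,z)=-\int_0^x\chi(s,s-z)\,ds$. These scalar functions are applied pointwise below.

**Algorithm 2.** An explicit coordinatewise pre-conditioner in $L^p(\mu)$.

**Step 0.** Set $x_0=z_0=0$. For $n=1,\dots,N$, perform Steps 1 and 2.

**Step 1.** Define

$$\varphi_n(x)=\int\big[\psi(x,z_{n-1})+x\,\chi(x_{n-1},z_{n-1}-x_{n-1})\big]\,d\mu.$$

If $n$ is odd, compute

$$u_n\in\operatorname*{arg\,min}_{u\in C}\varphi_n(Au-Bv_0),\qquad v_n=v_{n-1},\qquad x_n=Au_n-Bv_0.$$

If $n$ is even, compute

$$v_n\in\operatorname*{arg\,min}_{v\in Q}\varphi_n(Bv-Bv_0),\qquad u_n=u_{n-1},\qquad x_n=Bv_n-Bv_0.$$

**Step 2.** Set $z_n=2x_n-z_{n-1}$.

**Step 3.** Output the averages $\bar u_N$ and $\bar v_N$.

**Lemma 3.5.** *The function $\Phi$ is $C^1$, and $V(a,z)=\int\Phi(a,z-a)\,d\mu$ is a stationary $\kappa$-potential on $L^p(\mu)$.*

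*Proof.* For $p=2$ we have $\Phi=b^2-a^2$, and Remark 3.4 applies. Let $p\ne2$, so that $\kappa>1$. Since $\Phi$ is even in each variable, we compute for $a,b>0$ and put $s=a+b$.

On the ray $b=\kappa a$, both $H$ and $\widetilde H$ vanish and have gradient $pb^{p-1}(-\kappa,1)$. If $p>2$, then $\widetilde H$ is used near $a=0$, and $\partial_a\widetilde H=-\alpha\kappa p\,a\,s^{p-2}$. If $p<2$, then it is used near $b=0$, and $\partial_b\widetilde H=\alpha p\,b\,s^{p-2}$. These derivatives vanish on the respective axes. Since $H$ is $C^1$ and $\Phi$ is homogeneous of degree $p>1$, we conclude that $\Phi\in C^1(\mathbb R^2)$.

Where $H$ is used, we have $b^{p-2}\le(\kappa a)^{p-2}$. Hence $\partial_b^2H\ge0$ and

$$(\partial_a\pm\partial_b)^2H=p(p-1)\big(b^{p-2}-\kappa^pa^{p-2}\big)\le0.$$

Where $\widetilde H$ is used, we have $(\partial_a-\partial_b)^2\widetilde H=0$ and

$$\begin{aligned}\partial_b^2\widetilde H&=\alpha(p-1)s^{p-3}\big[2s+(p-2)(b-\kappa a)\big]\ge0,\\(\partial_a+\partial_b)^2\widetilde H&=4\alpha(p-1)s^{p-3}\big[(1-\kappa)s+(p-2)(b-\kappa a)\big].\end{aligned}$$

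The last bracket equals $-(p-2)(1+\kappa)a$ if $p>2$, and $-(2-p)(1+\kappa)b$ if $p<2$. It is nonpositive in both cases.

A line of slope $\pm1$, or a vertical line with $a\ne0$, meets the axes and the set $|b|=\kappa|a|$ in finitely many points. Thus $\Phi$ is concave along lines of slope $\pm1$ and convex in $b$; the case $a=0$ follows by continuity. So $V$ is concave in $a$ and convex in $z$. It is bounded on bounded sets by homogeneity.

Finally, (P1) follows from Lemma 2.3, and (P2) from evenness in $b$. Property (P3) holds because $\Phi\le0$ when $|b|\le\kappa|a|$. □

**Theorem 3.6.** *Let $Y=L^p(\mu)$, $1<p<\infty$, and let (1.1) be consistent with $A(C)$ and $B(Q)$ closed. Then every $\varphi_n$ is convex, the minima in Algorithm 2 are attained, and*

$$\|A\bar u_N-B\bar v_N\|_{L^p}\le\frac{(p^*-1)R}{N}\qquad\text{for all }N\ge1.$$

*Proof.* The function $\chi$ is continuous, and $|\chi(a,b)|\le c(|a|+|b|)^{p-1}$. By dominated convergence, $V(\cdot,z)$ and $\varphi_n$ are Gâteaux differentiable, and $\partial_1V(a,z)=\{\chi(a,z-a)\}$.

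Run Algorithm 1 with this $V$. Then $\xi_n=\chi(x_n,z_n-x_n)$ and

$$M_n(x)=\xi_{n-1}-\chi(x,x-z_{n-1})=\nabla\varphi_n(x).$$

By Lemma 3.2 this map is monotone, so $\varphi_n$ is convex. Condition (2.1), which is solvable by the same lemma, then says exactly that $x$ minimizes $\varphi_n$ over $K$. The two algorithms therefore coincide, and Theorem 3.3 applies with $\tau=\kappa$. □

In a general space, the monotone kernels of Algorithm 1 need not be gradients. We next show that convex minimization still suffices, at the price of a larger constant. The proof adapts Rockafellar's construction of a potential from a cyclic inequality [22].

**Theorem 3.7.** *Let $Y$ be a UMD space, and let (1.1) be consistent with $A(C)$ and $B(Q)$ closed. There is a method whose kernels are subdifferentials of continuous coercive convex functions and which satisfies*

$$\|A\bar u_N-B\bar v_N\|\le\frac{4\beta(Y)^2R}{N}\qquad\text{for all }N\ge1.$$

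*Proof.* Put $\beta=\beta(Y)$ and $\tau=4\beta^2$. Consider a martingale with $f_0=a$ and an adapted sequence $(f_j')$ such that $f_j'$ and $f_j$ have the same conditional law given the past. Put $\zeta_0=z$ and $\zeta_j=2f_j'-\zeta_{j-1}$. Let $W(a,z)$ be the supremum of

$$\mathbb E\big[\|\zeta_k-f_k\|^p-\tau^p\|f_k\|^p\big]$$

over all such processes and all lengths $k$. With $d_j'=f_j'-f_{j-1}$, we have

$$\zeta_k-f_k=(-1)^k(z-a)+\sum_{j=1}^k(-1)^{k-j}(2d_j'-d_j).$$

By Lemma 2.6, the sum has norm at most $3\beta^2\|f_k-a\|_p$. As before, $W$ is convex in $z$ and satisfies (P1) and (3.2), with $\tau_0=3\beta^2$.

Let $f,f'$ be identically distributed on a finite probability space. Use them as a first step, and continue from each outcome with a nearly optimal process. These processes can be padded with constant steps to a common length. We obtain

$$\mathbb E\,W(f,2f'-z)\le W(\mathbb Ef,z). \tag{3.7}$$

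Taking $f=f'$ constant, twice, gives (3.1) for $W$. Taking $f=f'$ arbitrary then shows that $W$ is concave in $a$. Hence $W$ is continuous, and $W(\cdot,0)\le0$ as in Proposition 3.1.

We construct affine functions $\ell_n$, starting from $z_0=0$ and $\ell_0=0$, such that

$$W(\cdot,z_n)\le\ell_n\ \text{ on }Y,\qquad \ell_n\le0\ \text{ on }K_1\cap K_2. \tag{3.8}$$

Assume (3.8) for $n-1$, and put $\Psi(x,a)=W(a,2x-z_{n-1})-\ell_{n-1}(a)$. For a cycle $y_1,\dots,y_k,y_{k+1}=y_1$, apply (3.7) to $(f',f)=(y_i,y_{i+1})$ with $i$ uniformly distributed. This gives $\sum_{i=1}^k\Psi(y_i,y_{i+1})\le0$. Define

$$\varphi(x)=\sup\Big\{\sum_{i=1}^k\Psi(y_i,y_{i+1}):\ k\ge1,\ y_1=x,\ y_{k+1}=0\Big\}.$$

This is a supremum of convex functions of $x$, and $\Psi(x,0)\le\varphi(x)\le-\Psi(0,x)$. Hence $\varphi$ is convex, continuous and coercive. Prefixing a point to a chain gives $\Psi(x,a)\le\varphi(x)-\varphi(a)$.

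Project with the kernel $\partial\varphi$, onto $C$ for odd $n$ and onto $Q$ for even $n$. An answer $(x_n,\eta_n)$ exists by reflexivity, and

$$\Psi(x_n,a)\le\varphi(x_n)-\varphi(a)\le\langle\eta_n,x_n-a\rangle\qquad(a\in Y).$$

Thus (3.8) holds for $z_n=2x_n-z_{n-1}$ and $\ell_n=\ell_{n-1}+\langle\eta_n,x_n-\cdot\rangle$. Now (P1) gives (3.3). Defining $u_n,v_n$ as in Algorithm 1, we conclude by (3.6). □

We turn to the lower bounds. The two sets will be spanned by the odd and the even terms of a martingale whose future increments are invisible to all past answers.

**Theorem 3.8.** *Let $X$ be a nonzero Banach space and $Y=L^p([0,1];X)$. For all $m,N\ge1$,*

$$\mathcal E_N(Y)\ge\frac{\beta_m(X)}{N+2m}.$$

*This holds even if $A=B=I$, $v_0=0$, and $C,Q$ are polytopes.*

*Proof.* Take an $X$-valued martingale with $f_0=0$ and $\|f_m\|_p=1$, and take signs $\epsilon_k$. We may write $d_k=d_k(\theta_1,\dots,\theta_k)$ with independent finite-valued variables $\theta_k$. Indeed, let $\theta_k$ list an independent choice of successor for every node at level $k-1$ of the martingale's tree.

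Choose an $X^*$-valued $g=g(\theta_1,\dots,\theta_m)$, of norm one in $L^{p/(p-1)}$, that norms $\sum\epsilon_kd_k$. Put

$$\gamma_k=\mathbb E\langle g,d_k\rangle,\qquad\Gamma=\sum_{k=1}^m|\gamma_k|\ge\Big\|\sum_{k=1}^m\epsilon_kd_k\Big\|_p>0,\qquad\varepsilon=\frac{\Gamma}{N+2m}.$$

It suffices to force a residual of at least $\varepsilon$ on a problem with $R\le1$.

*The schedule.* Let $\sigma=1$ on $[0,\frac12)$ and $\sigma=-1$ on $[\frac12,1]$. For each $k$, choose

$$J_k=\big\lfloor|\gamma_k|/(2\varepsilon)\big\rfloor$$

disjoint intervals of length $\varepsilon/|\gamma_k|$ in $[0,\frac12)$, none if $\gamma_k=0$. Pair each with its translate by $\frac12$. Let $Z_k$ be the rest of $[0,1]$, so that $\int_{Z_k}\sigma=0$. Let $\mathcal P$ be the finite partition generated by all these sets and the two halves.

We shall define copies $\Theta_k$ of the variables $\theta_k$ on $[0,1]$, piece by piece. A *move* $(k,I)$ defines $\Theta_k$ on $I$. Its *increment* is

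$$1_I\,d_k(\Theta_1,\dots,\Theta_k)\in Y.$$

Moves are made in order of increasing $k$. For each $k$ we first make the *neutral* move $(k,Z_k)$ and then treat the pairs one at a time. Within a pair we first take the interval where $\sigma\gamma_k>0$ (an *up* move), and then the other one (a *down* move). Up and down moves thus alternate, and their total number is

$$2\sum_kJ_k>\Gamma/\varepsilon-2m=N. \tag{3.9}$$

*Making a move.* We keep a finite list of functionals in $Y^*$, initially empty. To make the move $(k,I)$, split $I$ into the sets $E$ on which the cell of $\mathcal P$ and the values of $\Theta_1,\dots,\Theta_{k-1}$ are constant.

Fix such an $E$. Let $\pi_i=\mathbb P(\theta_k=i)$, and let $e_i\in X$ be the corresponding values of $d_k$, so that $\sum_i\pi_ie_i=0$. For each listed $\eta$, the set function $E'\mapsto\langle\eta,1_{E'}e_i\rangle$ is bounded in absolute value by $\|\eta\|\|e_i\||E'|^{1/p}$. It is therefore an atomless signed measure.

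Apply Lemma 2.5 to all these measures and Lebesgue measure, and set $\Theta_k=i$ on $E_i$. Then $|E_i|=\pi_i|E|$ and

$$\Big\langle\eta,\sum_i1_{E_i}e_i\Big\rangle=\Big\langle\eta,1_E\sum_i\pi_ie_i\Big\rangle=0.$$

So *each increment is annihilated by all functionals listed before it is made*.

After all moves, $\Theta=(\Theta_1,\dots,\Theta_m)$ has the law of $(\theta_1,\dots,\theta_m)$ on every non-null cell of $\mathcal P$. Hence the sum $w$ of all increments has norm one. The function $\widehat g=\sigma\,g(\Theta)$ defines a functional of norm at most one, and its value on the increment of $(k,I)$ is $\gamma_k\int_I\sigma$. This equals $\varepsilon$, $-\varepsilon$ or $0$ for up, down and neutral moves respectively.

Let $w_0=0$, and let $w_j$ be the sum of all increments through the $j$-th non-neutral move. Then

$$\langle\widehat g,w_j\rangle=\varepsilon\ \text{ for odd }j,\qquad\langle\widehat g,w_j\rangle=0\ \text{ for even }j. \tag{3.10}$$

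*The answers.* Start with $j=0$. If the method projects onto $C$ while $j$ is even, or onto $Q$ while $j$ is odd, make moves until $w_{j+1}$ is defined and increase $j$ by one. Then, in every case, answer with a solution $(x,\eta)$ of (2.1) for the polytope

$$\operatorname{conv}\{w_i:\ i\le j,\ i\equiv j \bmod 2\},$$

and add $\eta$ to the list.

When the method outputs $(u,v)$, we have $j\le N$. Add to the list finitely many functionals that separate the points of

$$L=\operatorname{span}\{u,v,w_1,\dots,w_j\},$$

and make all remaining moves. By (3.9), these include a non-neutral move $(k,I)$. On a non-null cell of $\mathcal P$ inside $I$, we have $w-w_j=\sum_{i\ge k_0}d_i(\Theta)$ for some $k_0\le k$. This sum of martingale differences is nonzero, because $d_k\ne0$. Since the added functionals annihilate $w-w_j$, it follows that $w\notin L$.

Finally put

$$C=\operatorname{conv}\big(\{w_i:i\le j\text{ odd}\}\cup\{w\}\big),\qquad Q=\operatorname{conv}\big(\{w_i:i\le j\text{ even}\}\cup\{w\}\big).$$

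Then $0\in Q$ and $w\in C\cap Q$, so $R\le1$.

Consider an answer $(x,\eta)$ given at index $i$. It satisfies $\langle\eta,w_i-x\rangle\ge0$, and every later vertex differs from $w_i$ by increments annihilated by $\eta$. All answers are therefore valid for these sets.

Consequently $(u,v)\in C\times Q$. Since $u,v\in L$ and $w\notin L$, neither point puts any weight on $w$. By (3.10), $\|u-v\|\ge\langle\widehat g,u-v\rangle=\varepsilon$. □

Combining the two bounds gives our main theorem.

**Theorem 3.9.** *Let $X$ be a nonzero Banach space, $1<p<\infty$, and $Y=L^p([0,1];X)$. Then*

$$\frac{\beta_N(X)}{3N}\le\mathcal E_N(Y)\le\frac{\beta_{N+1}(X)}{N}\le\frac{3\beta_N(X)}{N}\qquad(N\ge1)$$

*and*

$$\lim_{N\to\infty}N\,\mathcal E_N(Y)=\beta(X)\in[1,\infty].$$

*In particular, $\lim_NN\,\mathcal E_N(L^p[0,1])=p^*-1$, and Algorithm 2 attains this constant. Moreover, the following are equivalent:*

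(1) *$X$ is a UMD space.*

(2) *$\mathcal E_N(Y)=O(1/N)$.*

(3) *The rate $O(R/N)$ is attained in $Y$ by a deterministic method whose projections are convex minimizations.*

*Proof.* Proposition 3.1 and Theorem 3.3 give $\mathcal E_N(Y)\le\tau/N$ for every $\tau>\beta_{N+1}(Y)=\beta_{N+1}(X)$. The lower bound is Theorem 3.8 with $m=N$, and $\beta_{N+1}\le\beta_N+2\le3\beta_N$.

For fixed $m$, Theorem 3.8 gives $\liminf_NN\mathcal E_N(Y)\ge\beta_m(X)$. Letting $m\to\infty$ proves the limit formula. The scalar case follows from Lemma 2.3 and Theorem 3.6.

The limit formula shows that (1) and (2) are equivalent. Theorem 3.7 shows that (1) implies (3), and (3) clearly implies (2). □

The last theorem of this section shows why the pre-conditioner has to be nonlinear.

**Theorem 3.10.** *Suppose that $Y$ is not isomorphic to a Hilbert space. Consider an $N$-step method whose kernels all have the form $Gx-y$, where $y\in Y^*$ and $G:Y\to Y^*$ is bounded, linear, symmetric and positive-definite. Both $G$ and $y$ may change at every step. For every $\rho>0$, there is a problem with $A=B=I$, $v_0=0$, polytopes $C,Q$ and $R<1$ on which the residual exceeds $\rho$.*

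*Proof.* We maintain finite sets $P_1,P_2\subset Y$, a point $a$ with $\|a\|<1$, and a functional $g$ with $\|g\|<1/\rho$, such that:

* $g=1$ on $P_1$ and $g=0$ on $P_2$;
* every answer $(x,\eta)$ given for $K_i$ has $x\in\operatorname{conv}P_i$ and $\langle\eta,\cdot-x\rangle\ge0$ on $P_i\cup\{a\}$.

Initially $P_1=\emptyset$, $P_2=\{0\}$, $a=0$ and $g=0$.

Suppose that $K_i$ is queried with the kernel $Gx-y$. Let $Y_1$ be the subspace annihilated by $y$, by $g$, by all earlier $\eta$, and by $Gq$ for all $q\in P_i\cup\{a\}$. It has finite codimension. Choose $0\ne e\in Y_1$ with $\|a+e\|<1$, and put $L=\operatorname{span}(P_1\cup P_2\cup\{a,e\})$.

Take a closed subspace $Y_2\subset Y_1$ of finite codimension with $Y_2\cap L=\{0\}$. On $Y_2$, the function $\operatorname{dist}(\cdot,L)$ is equivalent to the norm. The norm $\|\cdot\|_G$ is not, since otherwise $Y_2$, and hence $Y$, would be isomorphic to a Hilbert space. So there are $h\in Y_2$ with $\|h\|_G\le\|e\|_G/2$ and $\operatorname{dist}(h,L)$ arbitrarily large.

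Add $w=a+e/2+h$ to $P_i$. The value $\langle g,w\rangle$ does not depend on $h$. If $\operatorname{dist}(h,L)$ is large enough, the Hahn–Banach theorem lets us correct $g$ by a functional vanishing on $L$, so that $g$ takes the required value at $w$ and still $\|g\|<1/\rho$.

Answer with the solution $(x,\eta)$ of (2.1) on the enlarged polytope $\operatorname{conv}P_i$. Let $\lambda\ge0$ be the weight of $w$ in $x$. Since $e,h\in Y_1$,

$$\langle\eta,a+e-w\rangle=\lambda\,\big\langle G(e/2+h),\,e/2-h\big\rangle=\lambda\big(\|e\|_G^2/4-\|h\|_G^2\big)\ge0.$$

The earlier answers annihilate $e$ and $h$. Both properties therefore hold after $a$ is replaced by $a+e$.

When the method outputs $(u,v)$, perturb $a$ slightly along the common kernel of all the $\eta$, so that $a\notin\operatorname{span}(P_1\cup P_2\cup\{u,v\})$. Put $C=\operatorname{conv}(P_1\cup\{a\})$ and $Q=\operatorname{conv}(P_2\cup\{a\})$. All answers are valid for this problem, and $R<1$. The output must then lie in $\operatorname{conv}P_1\times\operatorname{conv}P_2$. Hence $\langle g,u-v\rangle=1$ and $\|u-v\|>\rho$. □

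## 4. Applications

Table 1 compares dimension-free guarantees in $L^p$. These are proved bounds; we report no numerical experiments.

**Table 1.** Residual divided by $R$ after $N$ projections in $L^p[0,1]$, $p\ne2$.

| Method | Guarantee |
|---|---|
| Linear pre-conditioners of Theorem 3.10 | none is possible |
| Alternating Bregman projections, best iterate | $O(N^{-1/\max\{2,p\}})$ |
| Accelerated method for a power of the distance | $O(N^{-1+\lvert1/2-1/p\rvert})$ |
| Algorithm 2 | $(p^*-1)/N$ |
| Lower bound for all deterministic methods | $(1-o(1))(p^*-1)/N$ |

The second and third rows come from standard estimates. Put $r=\max\{2,p\}$ and $s=\min\{2,p\}$. For the Bregman function $\|x\|^r$, Fejér monotonicity gives $\sum_n\|x_n-x_{n-1}\|^r=O(R^r)$. The methods of [2, 20] minimize $\operatorname{dist}(\cdot,K_1)^s$ over $K_2$ with error $O(R^sN^{1-s-s/r})$, which is (1.3).

For the maximum norm and the $\ell_1$ norm, Algorithm 2 loses only a logarithm of the dimension.

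**Corollary 4.1.** *Let $Y=\ell_\infty^d$ or $Y=\ell_1^d$ with $d\ge8$. Run Algorithm 2 with $p=\ln d$ in the first case and $p/(p-1)=\ln d$ in the second. Then, with $R$ measured in $Y$,*

$$\|A\bar u_N-B\bar v_N\|_Y\le\frac{e\,(\ln d-1)R}{N}.$$

*Proof.* In both cases $p^*=\ln d$. We have $\|x\|_\infty\le\|x\|_{\ell_p}\le e\|x\|_\infty$ in the first case and $\|x\|_{\ell_p}\le\|x\|_1\le e\|x\|_{\ell_p}$ in the second. Apply Theorem 3.6. □

The method also extends to the problem of minimizing a separable objective subject to (1.1).

**Corollary 4.2.** *Let $Y=L^p(\mu)$, let $C,Q$ be weakly compact, and let $F_1:C\to\mathbb R$ and $F_2:Q\to\mathbb R$ be convex and lower semicontinuous. Suppose that a solution $(u^*,v^*)$ of (1.1) and a multiplier $y^*\in Y^*$ satisfy*

$$\Delta(u,v):=F_1(u)+F_2(v)-F_1(u^*)-F_2(v^*)\ge\langle y^*,Bv-Au\rangle\qquad\text{on }C\times Q.$$

*Add $F_1(u)$ and $F_2(v)$ to the respective objectives in Algorithm 2. Let $(\widehat u_k,\widehat v_k)$ be the average of $(u_{2i},v_{2i})$ over $1\le i\le k$. Then $\|A\widehat u_k-B\widehat v_k\|$ and $|\Delta(\widehat u_k,\widehat v_k)|$ are $O(1/k)$. The constants depend only on $p$, $\|Bv^*-Bv_0\|$ and $\|y^*\|$.*

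*Proof.* The minima exist by weak compactness. Put $a=Bv^*-Bv_0$ and $\xi_n=\chi(x_n,z_n-x_n)$. For odd $n$, the optimality condition gives

$$\langle\xi_n-\xi_{n-1},a-x_n\rangle\le F_1(u^*)-F_1(u_n).$$

So (3.5) holds with this extra term on the right, and similarly for even $n$. Summing, and using (P1) and convexity, we obtain

$$\|z_{2k}-a\|^p+k\,\Delta(\widehat u_k,\widehat v_k)\le\kappa^p\|a\|^p.$$

Moreover, $z_{2k}=2k(B\widehat v_k-A\widehat u_k)$, so $k\,\Delta(\widehat u_k,\widehat v_k)\ge-\frac12\|y^*\|\|z_{2k}\|$. Since $p>1$, these two inequalities bound $\|z_{2k}\|$ and $k|\Delta(\widehat u_k,\widehat v_k)|$ independently of $k$. □

## 5. Conclusion

For deterministic methods that project onto the two sets separately, the best asymptotic constant that pre-conditioning can achieve in $L^p([0,1];X)$ is the UMD constant of $X$. In $L^p[0,1]$ this constant is $p^*-1$, and it is attained by an explicit coordinatewise pre-conditioner that needs no operator norms.

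Three questions remain open here. We do not know whether the rate $O(1/N)$ in $X$ itself, rather than in $L^p([0,1];X)$, forces the UMD property. We do not know whether convex minimization steps attain the sharp constant in every UMD space. Finally, our lower bounds do not cover randomized methods.
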